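# What Stacking Buys in Sketched Gaussian Process Regression: Sharp Rates Below the Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gailliot, Kal, Peng and Guhaniyogi fit Gaussian processes to many random sketches of a high-dimensional predictor and stack the resulting predictive distributions. Existing theory for such methods requires every sketch to embed the predictor manifold, so it cannot distinguish a stack from one of its members. This article determines the rate of stacking when the sketches are too small to be embeddings. Let the manifold have dimension $d$ and the regression function have smoothness $s$. For $K$ sketches of dimension $m=d+q\le 2d$, the worst-case squared Hellinger error is

$$n^{-2s/(2s+d)}+n^{-2q/(2q+d)}+(K^dn^q)^{-1/m},$$

up to arbitrarily small powers of $n$, throughout the range in which increasing $K$ improves the rate. No choice of mixture weights does better. Bayesian model averaging over any polynomial number of sketches cannot beat $n^{-q/m}$, the rate of one sketch. Stacking is therefore minimax optimal from $m=d+s$ onward, whereas model averaging needs $m\ge d+2s$. The main tool is a polynomial local inverse for random projections of smooth manifolds, which remains valid near their singularities.

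## 1 Introduction

This article concerns the value of combining several random sketches in nonparametric prediction. The predictor $x$ lies on an unknown $d$-dimensional manifold $\mathcal O\subset\mathbb R^p$, and the response is

$$y=f_0(x)+\xi,\qquad \xi\sim N(0,1).\tag{1}$$

Guhaniyogi and Dunson (2016) replace $x$ by a sketch $Px\in\mathbb R^m$, fit a Gaussian process (GP), and combine many sketches by Bayesian model averaging (BMA). Gailliot et al. (2024) combine them instead by the predictive stacking of Yao et al. (2018). They argue that stacking should be preferred because every sketched model is misspecified. We ask whether this preference is visible in the rate of convergence, how large the gain is, and how many sketches it takes.

The available theory treats each sketch as an embedding. GP regression attains the minimax rate $n^{-2s/(2s+d)}$ on a manifold, up to logarithms (Yang and Dunson, 2016, for $s\le2$; Tang et al., 2024, for all $s$). A sufficiently large sketch embeds the manifold with high probability (Baraniuk and Wakin, 2009). Guhaniyogi and Dunson (2016) combine these facts, and Gailliot et al. (2024) obtain consistency of the stack from a union bound over its members. In this regime one sketch is already optimal. The argument stops at $m=2d+1$, below which a manifold may have no linear embedding at all.

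A second line of work studies smaller projections without noisy responses. For $m>d$, a typical projection is injective on a set of full measure (Alberti et al., 2019), and its inverse is pointwise Hölder (Barański, Gutman and Śpiewak, 2023). Schroer et al. (1998) predicted that a fraction $\delta^{m-d}$ of the points is ambiguous at resolution $\delta$. Barański, Gutman and Śpiewak (2022) proved the corresponding upper bound, with an arbitrarily small loss in the exponent. These results are of first order. They do not say when a smooth function of $x$ is a smooth function of $Px$.

A third line concerns aggregation. Cannings and Samworth (2017) and Reeve and Kabán (2021) bound the risk of random-projection ensembles. Le and Clarke (2017) give a Bayesian justification of stacking. Compton et al. (2026) show that BMA has suboptimal dependence on the confidence level in density aggregation. We know of no earlier rate for stacked sketches that improves with their number.

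Write $q=m-d$. For $1\le q\le d$, our results are as follows, up to factors $n^\varepsilon$.

| Combination rule | Error in addition to $n^{-2s/(2s+d)}$ | Dimension needed for the minimax rate |
|---|---|---|
| BMA over polynomially many models | at least $n^{-q/m}$ | at least $d+2s$ |
| Stacking of $K$ sketches | $n^{-2q/(2q+d)}+(K^dn^q)^{-1/m}$, sharp | $d+s$ |
| Median of boundedly many sketches | none | $d+1$ |

For example, take $d=4$, $s=2$ and $m=6$. Stacking $n^{1/4}$ sketches attains the minimax rate $n^{-1/2}$. In the worst case, BMA over the same models has error at least $n^{-1/3}$.

The mechanism is the following. At bandwidth $b$, one sketch gives a wrong prediction on a fraction $b^q$ of the manifold. Different sketches are wrong at different points. Their mixture is therefore contaminated in proportion $b^q$ at a typical point, which costs only $b^{2q}$. Stacking finds such a mixture, whereas BMA is forced to put its weight on nearly identical fits.

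Section 2 defines the procedure and states the results. Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Stacked Gaussian Process Regression

Let $\mathcal O$ be a compact $C^\infty$ submanifold without boundary, not necessarily connected. The design measure $\mu$ has a density on $\mathcal O$ bounded away from zero and infinity. The function $f_0$ lies in a fixed ball of the Hölder space $C^s(\mathcal O)$, $s>0$, and $|f_0|\le1$. We observe a training sample $(x_i,y_i)_{i\le n}$ from (1) and an independent validation sample of the same size. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\|\cdot\|_n$ for its training-sample version.

### 2.1 Choice of the Sketching Matrix

As in Gailliot et al. (2024), a random sketch is an $m\times p$ standard Gaussian matrix whose rows have been orthonormalized. Sketches are independent of each other and of the data. Throughout, $d<m\le p$.

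### 2.2 Prior, Posterior and Predictive Distributions

A *model* is a triple $(P,b,\psi)$. It assigns to the function of $Px$ a centered GP prior with covariance $\psi^2k_b$, where

$$k_b(z,z')=\exp\{-|z-z'|^2/(2b^2)\}.$$

Let $\|\cdot\|_b$ be the reproducing kernel norm of $k_b$. Let $\mathbf C$ have entries $\psi^2k_b(Px_i,Px_{i'})$, and let $\mathbf c(x)$ have entries $\psi^2k_b(Px_i,Px)$. The posterior mean is

$$\hat f(x)=\ell(x)^T\mathbf y,\qquad \ell(x)=(\mathbf C+I)^{-1}\mathbf c(x).$$

We write $v(x)$ for the posterior variance and $S=\mathbf C(\mathbf C+I)^{-1}$ for the smoother matrix. Let $\bar f$ be $\hat f$ clipped to $[-2,2]$. The model predicts with the plug-in density $N(\bar f(x),1)$.

#### 2.2.1 Stacking of Predictive Distributions

Consider a library of $J$ models with predictive densities $\mathsf p_1,\dots,\mathsf p_J$, and put $\Delta_j=\bar f_j-f_0$. For $w$ in the probability simplex, let $\mathsf p_w=\sum_jw_j\mathsf p_j$. Its squared Hellinger error relative to the true conditional density $\mathsf p_0$ is

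$$H^2(w)=\iint\big(\sqrt{\mathsf p_w}-\sqrt{\mathsf p_0}\big)^2\,dy\,d\mu(x).$$

The *stacking weights* $\hat w$ maximize the log score of $\mathsf p_w$ on the validation sample. The *BMA weights* are proportional to prior model probabilities times the marginal likelihoods

$$\det(\mathbf C_j+I)^{-1/2}\exp\{-\mathbf y^T(I-S_j)\mathbf y/2\}.$$

### 2.3 Theoretical Analysis

The analysis supports two claims.

**(A)** Stacking squares the error caused by self-intersections.

**(B)** No mixture does better, and BMA does not achieve this gain.

Constants $c,C$ may depend on $\mathcal O$, $\mu$, $m$, the Hölder ball and fixed exponents. They never depend on $n$, $K$, $x$ or the library. All statements are for large $n$ or small $\delta$.

Claim (A) rests on three lemmas. The first says that a sketch can be inverted to any order on a whole $\delta$-ball, with essentially the failure probability of a collision.

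**Lemma 2.1 (Local inversion).** *For $\eta>0$ and $L\ge1$ there is $N=N(d,m,\eta,L)$ with the following property. Fix $x\in\mathcal O$. With probability at least $1-C\delta^{q-\eta}$ over $P$, there is a polynomial map $Q:\mathbb R^m\to\mathbb R^p$, of degree at most $N$ and with coefficients at most $\delta^{-N}$, such that*

$$|Q(P(x'-x))-(x'-x)|\le\delta^L\quad\text{for all }x'\in\mathcal O\text{ with }|P(x'-x)|\le\delta .$$

The inverse function theorem is not enough here. It needs the smallest singular value of $P$ on the tangent space to exceed $\sqrt\delta$, and this fails with probability of order $\delta^{(q+1)/2}$.

The second lemma confines the damage done by a self-intersection.

**Lemma 2.2 (Locality).** *Fix $N$. For every design, every $b>0$ and every $\psi\le n^N$,*

$$|\ell_i(x)|\le4\psi^2\sqrt n\,\exp\{-|P(x_i-x)|/(b\log n)\}.$$

**Lemma 2.3 (Mixtures).** *For every $w$,*

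$$\Big\|\sum_jw_j\Delta_j\Big\|+\Big\|\sum_jw_j\Delta_j^2\Big\|\le CH(w).\tag{2}$$

*Conditionally on the training sample and the library,*

$$\mathbb EH^2(\hat w)\le C\inf_w\Big\|\sum_jw_j|\Delta_j|\Big\|^2+C\frac{J\log(2nJ)}n .\tag{3}$$

**Theorem 2.4 (Rate of stacking).** *For $\varepsilon>0$ there is $N_0=N_0(d,m,s,\varepsilon)$ such that the following holds for each fixed $N\ge N_0$. Draw $K\le n$ random sketches, and stack the models $(P_k,2^{-j},n^N)$ with $k\le K$ and $0\le j\le\log_2n$. Then*

$$\mathbb EH^2(\hat w)\le Cn^\varepsilon\Big\{n^{-2s/(2s+d)}+n^{-2q/(2q+d)}+(K^dn^q)^{-1/m}+\frac Kn\Big\}.$$

By (2), the same bound holds for the mean squared error of the stacked point prediction.

Suppose $q\le d$, and put $s'=\min(s,q)$. The third term is absorbed by the first two once $K\ge n^{(2s'-q)/(2s'+d)}$. The term $K/n$ is negligible up to $K=n^{d/(2s'+d)}$, which is at least as large.

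Claim (B) is the next theorem. It applies to all data-dependent weights. It thus also covers sketches and tuning parameters selected from a polynomially large grid, for instance by marginal likelihood.

**Theorem 2.5 (Limits of mixing and of BMA).** *Let $d<m\le2d$ and $p>m$. There are a manifold $\mathcal O\subset\mathbb R^p$ with uniform design and a function $f_0\in C^\infty(\mathcal O)$ with the following property. Fix $\varepsilon>0$ and $N$. Take any $K=K_n\ge1$ and any library of at most $n^N$ models, chosen without using the responses, in which $P_j$ has orthonormal rows, $0<b_j\le1$ and $1\le\psi_j\le n^N$. With probability tending to one:*

*(a) every $w$ with at most $K$ nonzero entries satisfies*

$$H^2(w)\ge n^{-\varepsilon}\big\{n^{-2q/(2q+d)}+(K^dn^q)^{-1/m}\big\};$$

*(b) for any given prior model probabilities, the BMA weights satisfy $H^2(w)\ge n^{-q/m-\varepsilon}$.*

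The term $n^{-2s/(2s+d)}$ is the usual minimax lower bound (Stone, 1982). Comparing exponents gives the thresholds.

**Corollary 2.6.** *Let $d<m\le2d$, $p>m$ and $K=\lceil n^\kappa\rceil$ with $0\le\kappa\le d/(2s+d)$. Stacking attains the minimax rate on every manifold, up to $n^\varepsilon$ for every $\varepsilon>0$, if and only if*

$$m\ge d+s\qquad\text{and}\qquad\kappa\ge\frac{d+2s-m}{2s+d}.$$

*If $m<d+2s$, then BMA misses the minimax rate by a power of $n$ on some manifold, for every library of polynomial size.*

Finally, the threshold $d+s$ is a property of mixtures rather than of the sketches being mixed.

**Theorem 2.7 (Median pooling).** *Let $m\ge d+1$ and $\varepsilon>0$. Fit $K$ random sketches with $b=n^{-1/(2s+d)}$ and $\psi=n^N$. If $N$ and the odd integer $K$ are sufficiently large constants, then*

$$\mathbb E\big\|\operatorname{median}_k\bar f_k-f_0\big\|^2\le Cn^{-2s/(2s+d)+\varepsilon}.$$

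## 3 Conclusion and Future Work

Below the embedding dimension, stacking is polynomially better than BMA. It halves the number of sketch coordinates needed beyond $d$.

The setting differs from the implementation of Gailliot et al. (2024). Predictors lie exactly on the manifold, there is no screening, the noise variance is known, and the weights use a validation sample. The kernel is squared exponential, as in their theory, and its amplitude grows polynomially in $n$. The exponents do not depend on $p$, but the constants do. Theorem 2.5 concerns mixtures of these GP models, not all estimators based on sketches. It remains open to replace $n^\varepsilon$ by logarithms and to treat kernels of finite smoothness.

## Appendix

Below, $n^{O(\eta)}$ denotes a factor whose implied constant depends only on $d,m,s$.

### Proof of Lemma 2.1

We use two facts from complex analysis.

**Fact 1.** Let $\Phi:\mathbb C^k\to\mathbb C^{q+1}$ be a polynomial map of bounded degree, and let $0<\sigma\le R$. The real points of a ball of radius $R$ that lie within $\sigma$ of the image of $\Phi$ are covered by $C(R/\sigma)^k$ balls of radius $\sigma$.

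Indeed, the Zariski closure $V$ of the image is irreducible, of some dimension $k'\le k$ and of bounded degree. A $4\sigma$-separated set of such real points yields disjoint $\sigma$-balls centered on $V$. By Lelong's inequality, each contains volume at least $c\sigma^{2k'}$ of $V$. All these balls lie in a box with real sides $O(R)$ and imaginary sides $O(\sigma)$. By Wirtinger's formula, the volume of $V$ in this box is the sum of the volumes of its projections to the coordinate $k'$-planes, counted with multiplicity. This sum is at most $C(R\sigma)^{k'}$. For both volume statements see Chirka (1989, Chapter 3).

**Fact 2** (a special case of Skoda, 1972, Theorem 1). Let $\Omega\subset\mathbb C^m$ be a bounded convex domain. Let $h$ be a holomorphic vector function on $\Omega$ with $0<\tau\le|h|\le1$. Then there are holomorphic $\beta_i$ with

$$\sum_i\beta_ih_i=1,\qquad\int_\Omega|\beta|^2\le2\tau^{-4m-2}\operatorname{vol}(\Omega).$$

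We first treat families of curves. Square brackets denote divided differences.

**Lemma A.1.** *Fix $0<\alpha\le1/(4q)$. There is $N_1=N_1(\alpha,m)$ with the following property. Let $\Gamma(\nu,\omega)\in\mathbb C^{q+1}$ be holomorphic and bounded by one for $\nu\in\mathbb C^{d-1}$, $\omega\in\mathbb C$ with $|\nu|,|\omega|<1$, and let $\Gamma(0,\omega)=O(\omega^2)$. Let $\sigma$ be small, and put*

$$r=\sigma^\alpha,\qquad E(\nu,\omega)=a\omega+\Gamma(\nu,\omega).$$

*The following holds for all real $a$ with $|a|\le\sqrt d$ outside a set of measure $C\sigma^q\log(1/\sigma)$. For every holomorphic $\phi(\nu,\omega)$ bounded by one, there is a holomorphic $g(\nu,\theta)$ on $\{|\nu|,|\theta|<\sigma/2\}$ with $|g|\le\sigma^{-N_1}$ and*

$$g(\nu,E(\nu,\omega))=\phi(\nu,\omega)$$

*whenever $|\omega|<r$ and the left side is defined.*

*Proof.* Put $\gamma=E(0,\cdot)$. Let $\gamma^*$ be its Taylor polynomial of degree $D_0=\lceil1/\alpha\rceil+1$. On $|\omega|\le2r$, the functions $\gamma$ and $\gamma^*$ differ by $O(\sigma)$, and so do their first divided differences.

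*The exceptional set.* Let $M$ be a large constant. Discard $a$ if $|a|\le M\sigma/r$, which costs measure $C\sigma^q$. Also discard $a$ if there are complex $|\omega|,|\omega'|\le2r$ with

$$|\gamma(\omega)|\le M\sigma,\qquad|\gamma[\omega,\omega']|\le M\sigma.\tag{4}$$

In that case $|\gamma(\omega')|\le2M\sigma$ as well. At the cost of a constant, we may therefore assume $|\omega'|\le|\omega|$ when bounding the measure. Write $\gamma^*(\omega)=\omega\{a+\Phi(\omega)\}$, where $\Phi$ is a polynomial with $|\Phi(\omega)|\le C|\omega|$.

If $|\omega|\le\sqrt\sigma$, the second inequality in (4) puts $a$ within $C\sigma$ of $-\Phi'(0)(\omega+\omega')$. By Fact 1, such $a$ are covered by $C/\sigma$ balls of radius $\sigma$.

Now let $\rho\le|\omega|\le2\rho$ with $\rho\ge\sqrt\sigma$. The first inequality in (4) puts $a$ within $C\sigma/\rho$ of the curve $-\Phi$, and gives $|a|\le C\rho$. Such $a$ are covered by $C\rho^2/\sigma$ balls of radius $\sigma/\rho$. The second inequality puts $a$ within $C\sigma$ of a polynomial surface. By Fact 1, each of these balls therefore contributes $C\rho^{-2}$ balls of radius $\sigma$. The total is again $C/\sigma$.

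Summing volumes over dyadic $\rho$ gives $C\sigma^q\log(1/\sigma)$.

*The sheets.* Fix an $a$ that remains, and suppose its first coordinate is the largest in absolute value. Factor

$$\gamma_1^*(\omega)=a_1\omega\prod_i(1-\omega/z_i).$$

Choose $r'\in[r,2r]$ at distance at least $r/(4D_0)$ from every $|z_i|$. On $|\omega|=r'$ we have $|\gamma_1^*|\ge c|a|r\ge cM\sigma$.

Let $\Omega=\{|\nu|,|\theta|<\sigma\}\subset\mathbb C^m$. For large $M$, Rouché's theorem shows that $E_1(\nu,\omega)=\theta_1$ has the same number $k\le D_0$ of roots $\omega_1,\dots,\omega_k$ in $|\omega|<r'$ for all $(\nu,\theta)\in\Omega$. Holomorphic symmetric functions of these roots are holomorphic on $\Omega$.

Choose $qk+1$ unit vectors $\lambda\in\mathbb R^{q+1}$, any $q+1$ of which are linearly independent. Given any $k$ complex vectors $z$, some $\lambda$ satisfies $|\lambda\cdot z|\ge c|z|$ for all of them, because each $z$ rules out at most $q$ choices. With $\chi(\omega)=\lambda\cdot\{E(\nu,\omega)-\theta\}$, define

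$$R_\lambda=\prod_j\chi(\omega_j),\qquad J_\lambda[\phi]=\sum_j\phi(\nu,\omega_j)\prod_{i\ne j}\frac{\chi(\omega_i)}{\omega_i-\omega_j}.$$

The second expression is a form of Sylvester's single sum. Regard it temporarily as a function of independent variables $\omega_j$. Its product with the Vandermonde determinant is holomorphic and alternating, so it has no poles. The maximum principle on a torus with distinct radii shows that it is bounded by $C$ and is $C$-Lipschitz in $\theta$.

If $\theta=E(\nu,\omega_1)$, then

$$R_\lambda=0,\qquad J_\lambda[\phi]=\phi(\nu,\omega_1)\prod_{i\ge2}\lambda\cdot E(\nu,\cdot)[\omega_i,\omega_1].\tag{5}$$

*Division.* Fix $(\nu,\theta)\in\Omega$. If $|E(\nu,\omega_j)-\theta|\ge\sigma^k$ for every $j$, then some $|R_\lambda|\ge c\sigma^{k^2}$.

Otherwise, say $|E(\nu,\omega_1)-\theta|<\sigma^k$. Then $|\gamma(\omega_1)|\le M\sigma$. Since (4) fails and $|\nu|<\sigma$, every divided difference in (5) has norm at least $\sigma$. Hence some $|J_\lambda[1]|\ge c\sigma^{k-1}-C\sigma^k$.

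Fact 2 now gives an identity

$$\sum_\lambda\big(\beta_\lambda R_\lambda+\beta'_\lambda J_\lambda[1]\big)=1\quad\text{on }\Omega.$$

By the mean value inequality, its coefficients are at most $C\sigma^{-(k^2+1)(2m+1)}$ on $\Omega/2$. By (5), the function $g=\sum_\lambda\beta'_\lambda J_\lambda[\phi]$ has the required property. ∎

We now prove Lemma 2.1. Let $G$ be uniform on the operator-norm unit ball of $\mathbb R^{m\times p}$. By rotation invariance, $(GG^T)^{-1/2}G$ has the law of $P$. We may thus take $G=TP$ with $\|T\|_{\rm op}\le1$.

The shell $\{x'\in\mathcal O:\rho\le|x'-x|\le2\rho\}$ has a $\delta$-net of size $C(\rho/\delta)^d$ when $\rho\ge\delta$. Hence, for $G$ and therefore also for $P$,

$$\Pr(|Gz|\le\delta)\le C(\delta/|z|)^m,\qquad\Pr\big(|G(x'-x)|\le\delta\text{ for some }x'\text{ in the shell}\big)\le C(\delta/\rho)^q.\tag{6}$$

Put $x=0$ and fix a small $\alpha$. It suffices to construct $Q$ with $|Q(Gx')-x'|\le\delta^L$ whenever $|Gx'|\le\delta^{1+\alpha}$, outside a set of matrices $G$ of Lebesgue measure $C\delta^{q-2q\alpha}$. Since $\alpha$ and $L$ are arbitrary, renaming $\delta^{1+\alpha}$ then gives the lemma.

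*Step 1: coordinates.* After a rotation, $\mathcal O$ is near $0$ a graph $(u,\varphi(u))$ with $\varphi(u)=O(|u|^2)$. The derivative bounds on $\varphi$ are uniform in $x$. By (6), after discarding measure $C\delta^q$, the set

$$\mathcal F=\{x'\in\mathcal O:|Gx'|\le\delta\}$$

lies in this graph. Write $G=(A,B)$ with $A$ of size $m\times d$, and fix $B$.

Delete the column of $A$ for which the remaining columns $A'$ span the largest volume. At the cost of a factor $d$, assume it is the last column. Write it as $A'\beta+ta$, where $a\perp\operatorname{range}A'$ and $t$ is the least singular value of $A'$. If $d=1$, set $t=1$.

Exchanging column $i$ of $A'$ for the last column multiplies the volume by at least $|\beta_i|$. It also multiplies it by at least $t|a|/d_i$, where $d_i$ is the distance from column $i$ to the span of the other columns of $A'$. Since $\min_id_i\le\sqrt d\,t$, maximality gives $|\beta_i|\le1$ and $|a|\le\sqrt d$. In particular, the second smallest singular value of $A$ is at most $Ct$.

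A net on the unit sphere shows that the bounded $m\times(d-1)$ matrices with least singular value at most $\tau$ have measure at most $C\tau^{q+2}$. Lebesgue measure on the last column is at most $t^{q+2}\,d\beta\,da$. Consequently, excluding a set of $a$ of measure $\lambda$ for each $(A',\beta)$ with $t\in(\tau/2,\tau]$ costs at most

$$C\tau^{2q+4}\lambda.\tag{7}$$

We may thus discard all $t\le\delta^{q/(2q+4)}$. Then $\sigma=\delta/t^2$ lies between $\delta$ and $\delta^{2/(q+2)}$.

*Step 2: localization.* Suppose $t\le\tau$ and $\mathcal F$ contains a point with $\rho\le|u|\le2\rho$, where $\rho\ge\delta$. Then $|Au+B\varphi(u)|\le C\delta$ at one of $C(\rho/\delta)^d$ net points $u$.

For $e=u/|u|$, this confines $Ae$ to a ball of radius $C\delta/\rho$. By interlacing, the restriction of $A$ to $e^\perp$ has least singular value at most $C\tau$. These two conditions concern orthogonal coordinates of $A$. The event therefore has measure at most $C(\delta/\rho)^q\tau^{q+2}$. (For $d=1$, only the first condition is used.)

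Sum over dyadic $\tau$ and dyadic $\rho\ge c\tau\delta^{2\alpha}$. Outside measure $C\delta^{q-2q\alpha}$, every point of $\mathcal F$ satisfies $|u|\le t\delta^{2\alpha}$.

*Step 3: reduction to curves.* Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ of degree $D$, where

$$2\alpha D>L+N_1+2.$$

This choice is possible because $N_1$ does not depend on $D$. Put $\tilde x(u)=(u,\tilde\varphi(u))$.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A')^\perp\cong\mathbb R^{q+1}$, and let $A'^+$ be the pseudoinverse. For a small constant $\kappa$, introduce source and target coordinates

$$u=\kappa t\,(z-\beta\omega,\ \omega),\qquad\nu=\frac{A'^+Y}{\kappa t},\qquad\theta=\frac{\Pi Y}{\kappa t^2}.$$

In these coordinates, $Y=G\tilde x(u)$ reads

$$\nu=z+\frac{A'^+B\tilde\varphi(u)}{\kappa t},\qquad\theta=a\omega+\frac{\Pi B\tilde\varphi(u)}{\kappa t^2}.$$

Both nonlinear terms are at most $C\kappa(|z|+|\omega|)^2$ for complex $|z|\le3$, $|\omega|\le1$, and neither depends on $a$. By contraction, the first equation has a unique solution $z(\nu,\omega)$ with $|z|\le2$ for $|\nu|,|\omega|<1$, and this solution is holomorphic. The second equation then has the form required in Lemma A.1.

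By (7), the exceptional sets of that lemma cost at most

$$C\sum_\tau\tau^{2q+4}(\delta/\tau^2)^q\log(1/\delta)\le C\delta^q\log(1/\delta).$$

*Step 4: conclusion.* Apply Lemma A.1 to the coordinates of $\tilde x$. We obtain a holomorphic map $g(Y)$ on $|Y|<c\delta$, bounded by $C\delta^{-N_1}$.

Let $x'=(u,\varphi(u))$ satisfy $|Gx'|\le\delta^{1+\alpha}$. Step 2 gives $|\omega|<\sigma^\alpha$ and $|x'-\tilde x(u)|\le C\delta^{2\alpha D}$. Hence $g(G\tilde x(u))=\tilde x(u)$, and Cauchy's estimates give $|g(Gx')-x'|\le C\delta^{L+1}$.

Let $Q$ be the real part of the Taylor polynomial of $g$ of degree $\lceil(L+N_1+1)/\alpha\rceil$. Cauchy's estimates bound its coefficients by a fixed power of $1/\delta$, and bound the truncation error on $|Y|\le\delta^{1+\alpha}$ by $C\delta^{L+1}$. ∎

### Proof of Lemma 2.2

We use the conjugation method of Combes and Thomas (1973). Put $z_j=P(x_j-x)$, take $|a|=1/(b\log n)$, and let $\Lambda=\operatorname{diag}(e^{a\cdot z_j})$. Let $W\sim N(0,I_m)$. Completing the square in the kernel gives, for real $u$,

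$$u^T\Lambda\mathbf C\Lambda^{-1}u=\psi^2e^{b^2|a|^2/2}\,\mathbb E\Big[\Big|\sum_ju_je^{\mathrm iW\cdot z_j/b}\Big|^2\cos(bW\cdot a)\Big].$$

The cosine is negative with probability at most $2e^{-(\log n)^2}$. The right side is therefore at least $-|u|^2/2$, so the inverse of $\Lambda\mathbf C\Lambda^{-1}+I$ has norm at most $2$.

Every entry of $\Lambda\mathbf c(x)$ is at most $2\psi^2$. Thus $|\Lambda\ell(x)|\le4\psi^2\sqrt n$. Choose $a$ parallel to $z_i$. ∎

### Proof of Lemma 2.3

Fix $x$ and put $t=y-f_0(x)$. The integrals of $t$ and $t^2$ against $\mathsf p_w-\mathsf p_0$ are $\sum w_j\Delta_j$ and $\sum w_j\Delta_j^2$. Since $|\Delta_j|\le3$, Cauchy–Schwarz bounds each by $C$ times the Hellinger distance at $x$. This proves (2).

Next, $\mathsf p_w/\mathsf p_0\ge ce^{-3|t|}$ and $|\mathsf p_w/\mathsf p_0-1|\le Ce^{4|t|}\sum w_j|\Delta_j|$. Hence

$$\mathrm{KL}(\mathsf p_0,\mathsf p_w)\le\iint\frac{(\mathsf p_0-\mathsf p_w)^2}{\mathsf p_w}\le C\Big\|\sum_jw_j|\Delta_j|\Big\|^2.$$

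The rest is the affinity argument of Barron and Cover (1991). Round the entries of $\hat w$ up to multiples of $1/(nJ)$. The result $\tilde w$ has total mass at most $1+1/n$ and belongs to a fixed set of at most $(2nJ)^J$ vectors.

Let $\mathcal A(w)=\iint\sqrt{\mathsf p_w\mathsf p_0}$. For each fixed nonzero $w$, the product of $\sqrt{\mathsf p_w/\mathsf p_0}/\mathcal A(w)$ over the validation sample has mean one. Summing over the set and applying Jensen's inequality gives

$$\mathbb E\Big[\tfrac12\sum_{\rm validation}\log\frac{\mathsf p_{\tilde w}}{\mathsf p_0}-n\log\mathcal A(\tilde w)\Big]\le J\log(2nJ).$$

The log score of $\tilde w$ is at least that of any $w$ in the simplex. Also $-2\log\mathcal A(\tilde w)\ge H^2(\tilde w)-1/n$. The squared Hellinger distance between $\mathsf p_{\tilde w}$ and $\mathsf p_{\hat w}$ is at most $1/n$. Together these facts prove (3). ∎

### A design event used in the remaining proofs

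Fix $\eta,N$ and a scale $h$ with $n^{-1/d+\eta/2}\le h\le n^{-\eta/2}$. Partition $\mathcal O$ into the Voronoi cells of a maximal $h$-separated set. Let $\mathcal V$ consist of the functions that are, on each cell, polynomials of degree less than $D$ in the tangent coordinates at its center.

Every $g$ satisfies $|\partial^\beta g|\le C_\beta b^{-|\beta|}\|g\|_b$. By Taylor's theorem, we can choose $D=D(\eta,N)$ so that the following holds.

**(D1)** If $hn^{\eta/2}\le b\le1$, then $g\circ P$ is uniformly within $n^{-N-10}\|g\|_b$ of an element of $\mathcal V$, for every $P$ with orthonormal rows. The same polynomial approximation holds on any ball of radius $h$.

Apply Bernstein's inequality to the rescaled monomials. It gives an event $\mathcal E$, of probability $1-o(1/n)$, on which

$$\Big|\frac1n\sum_{x_i\in\mathsf c}\pi(x_i)-\int_{\mathsf c}\pi\,d\mu\Big|\le\frac{\mu(\mathsf c)\sup_{\mathsf c}|\pi|}{\log n}$$

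for all cells $\mathsf c$ and all polynomials $\pi$ of degree at most $2D$. Equivalence of norms on polynomials gives $\sup_{\mathsf c}|\pi|\le C\mu(\mathsf c)^{-1}\int_{\mathsf c}|\pi|\,d\mu$. Thus the following hold on $\mathcal E$.

**(D2)** Each cell contains of order $nh^d$ sample points. A ball of radius $\rho\ge h$ contains at most $Cn\rho^d$ sample points.

**(D3)** Every $\pi\in\mathcal V$ satisfies

$$\|\pi\|\le2\|\pi\|_n,\qquad\frac1n\sum_i|\pi(x_i)|\le C\int|\pi|\,d\mu,\qquad\Big|\frac1n\sum_i\pi(x_i)-\int\pi\,d\mu\Big|\le\frac{C\|\pi\|}{\log n}.$$

**(D4)** For $b$ as in (D1) and $\psi\le n^N$, we have $v(x)\le C/(nh^d)$. Also $\|\ell^Ta\|\le C|a|/\sqrt n$ for all $a\in\mathbb R^n$.

To prove (D4), recall that

$$v(x)=\min_a\Big\{|a|^2+\sup_{\|g\|_b\le\psi}\Big|g(Px)-\sum_ia_ig(Px_i)\Big|^2\Big\},\tag{8}$$

and that the minimum is attained at $\ell(x)$. On the cell $\mathsf c$ containing $x$, polynomials of degree less than $D$ satisfy

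$$\pi(x)^2\le C(nh^d)^{-1}\sum_{x_i\in\mathsf c}\pi(x_i)^2.$$

By duality, some $a$ supported on this cell reproduces these polynomials at $x$, with $|a|^2\le C/(nh^d)$ and $\sum|a_i|\le C$. Insert it in (8) and use (D1).

For the second assertion, the fit to data $a$ has kernel norm at most $\psi|a|$, and its values at the design points are $Sa$. Apply (D1), (D3) and $0\preceq S\preceq I$.

### Proof of Theorem 2.4

Let $b$ be dyadic and within a factor two of

$$\min\{n^{-1/(2s+d)},\ n^{-1/(2q+d)},\ (K/n)^{1/m}\}.$$

For small $\eta$ we have $b\ge n^{-1/d+\eta}$. Put $h=bn^{-\eta/2}$ and $\delta=b\log^3n$. Condition on a design in $\mathcal E$, and fix $x$.

Consider one sketch. Let $\mathcal B$ be the exceptional event of Lemma 2.1 with $L=\lceil s\rceil$. Taylor expansion in tangent coordinates gives a polynomial $T$ with bounded coefficients such that $|f_0(x')-T(x'-x)|\le C|x'-x|^s$ on $\mathcal O$.

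Take a Schwartz function $\chi_0$ with compactly supported Fourier transform and $\chi_0(0)=1$, and put $\chi=1-(1-\chi_0)^L$. Off $\mathcal B$, define

$$g(Px+Y)=\chi(Y)\,T(Q(Y)).$$

This function is band-limited. The Fourier formula for the kernel norm gives $\|g\|_b\le n^{N_0}\le\psi$, for a suitable $N_0(d,m,s,\eta)$. Moreover,

$$|g(Px')-f_0(x')|\le C(|x'-x|^s+\delta^s)\quad\text{if }|P(x'-x)|\le\delta.$$

For $\rho=\delta,2\delta,4\delta,\dots$, let $n_\rho$ count the sample points with $\rho\le|x_i-x|\le2\rho$ and $|P(x_i-x)|\le\delta$. Put

$$Z=\delta^s+\sum_\rho\rho^s\sqrt{n_\rho/(n\delta^d)}.$$

Decompose

$$\hat f(x)-f_0(x)=\ell^T\boldsymbol\xi+\sum_i\ell_i\{f_0(x_i)-g(Px_i)\}+\Big\{\sum_i\ell_ig(Px_i)-g(Px)\Big\}+\{g(Px)-f_0(x)\}.$$

In the second term, the points with $|P(x_i-x)|>\delta$ contribute at most $1/n$, by Lemma 2.2. By Cauchy–Schwarz, (8) and (D2), the other points contribute at most $C\sqrt{v(x)n\delta^d}\,Z$. The third term is at most $\sqrt{v(x)}$ by (8), and the fourth is at most $C\delta^s$. Using (D4), we obtain

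$$|\Delta(x)|\le|\ell^T\boldsymbol\xi|+n^{O(\eta)}\{(nb^d)^{-1/2}+Z\}+3\cdot\mathbf 1_{\mathcal B}.\tag{9}$$

The noise term has conditional variance at most $n^{O(\eta)}/(nb^d)$.

By (6) and (D2), both $\Pr(n_\rho>0)$ and $\mathbb En_\rho/(n\delta^d)$ are at most $C(\delta/\rho)^q$. Cauchy–Schwarz therefore gives

$$\mathbb E\sqrt{n_\rho/(n\delta^d)}\le C(\delta/\rho)^q.$$

Summing over $\rho$, the variable $Z'=Z+\mathbf 1_{\mathcal B}$ satisfies

$$\mathbb EZ'\le n^{O(\eta)}(b^s+b^q),\qquad\mathbb EZ'^2\le n^{O(\eta)}(b^{2s}+b^q).$$

Given the design, its copies for the $K$ sketches are independent. Hence

$$\mathbb E\Big(\frac1K\sum_k|\Delta_k(x)|\Big)^2\le n^{O(\eta)}\Big\{\frac1{nb^d}+b^{2s}+b^{2q}+\frac{b^q}K\Big\}.$$

Integrate over $x$ and apply (3), with equal weights on the $K$ models of bandwidth $b$. The complement of $\mathcal E$ contributes $o(1/n)$. Substituting $b$ and taking $\eta$ small proves the theorem. ∎

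### Proof of Theorem 2.5

*Step 1: the manifold.* Fix $P_0$ with orthonormal rows. Since $m\le2d$, its row space is spanned by two $d$-dimensional subspaces $T_+,T_-$. Take two disjoint round $d$-spheres, tangent to $T_\pm$ at points $x_\pm$ with $0\ne x_+-x_-\in\ker P_0$.

Their images under $P_0$ cross transversally. By the implicit function theorem, the crossing persists, with uniform constants, for all $P$ near $P_0$. The crossing has dimension $2d-m=d-q$.

Cover the compact set of all $P$ by finitely many such neighborhoods, and translate the corresponding pairs of spheres far apart. Let $\mathcal O$ be their union, with $f_0=1$ on the first sphere of each pair and $f_0=-1$ on the second. Every $P$ then has two properties.

- **(G1)** There is a cap $U$ of fixed radius on which $f_0=1$ and $|Px-Px'|\ge c|x-x'|$.
- **(G2)** For small $h'$, there are at least $c(h')^{q-d}$ pairs $(x_+,x_-)$ with $Px_+=Px_-$ and $f_0(x_\pm)=\pm1$, such that the points of each sign are $h'$-separated.

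Take $\eta$ small and $h=n^{-1/d+\eta/2}$. Condition on the library and on a design in $\mathcal E$. Only the noise $\boldsymbol\xi$ remains random. We will use that $|\mathbf y|\le n$ with probability tending to one.

*Step 2: removing poor models.* Put $b_0=n^{-1/d+\eta}$ and $e_j^2=\mathbb E\|\Delta_j\|^2$. Call model $j$ *poor* if $b_j<b_0$ or $e_j^2\ge n^{-\eta}$. This designation does not depend on the noise. We claim that, with probability tending to one, all poor models satisfy

$$\|\Delta_j\|^2\ge n^{-O(\eta)}.\tag{10}$$

For $b_j\ge b_0$, (D4) shows that $\|\Delta_j\|$ is $C/\sqrt n$-Lipschitz in $\boldsymbol\xi$. Gaussian concentration gives, simultaneously for all such $j$,

$$\big|\|\Delta_j\|-e_j\big|\le C\sqrt{\log n/n}.\tag{11}$$

This proves (10) for the poor models with $b_j\ge b_0$.

For $b_j<b_0$, put $\delta=b_0\log^3n$. Retain in $\hat f_j(x)$ only the terms with $|P_j(x_i-x)|\le\delta$, and let $n(x)$ be their number. By Lemma 2.2, this changes the fit by at most $1/n$.

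By (G1), $\int_Un(x)\,d\mu\le Cn\delta^d=n^{O(\eta)}$. Thus $n(x)\le n^{O(\eta)}$ on half of $U$. At such a point, the truncated fit is Gaussian. Either its mean is at most $1/2$, or Cauchy–Schwarz shows that its variance is at least $1/(4n(x))$. In both cases its clipped squared error has expectation at least $n^{-O(\eta)}$.

Changing one response changes the integral of that error over $U$ by at most $C\delta^d=n^{-1+O(\eta)}$. The bounded differences inequality and a union bound give (10).

Let $W$ be the weight that $w$ places on poor models. By (2) and (10), $W\le n^{O(\eta)}H(w)$. If $W\ge1/2$, both assertions of the theorem follow.

Otherwise, let $w'$ be $w$ renormalized to the other models. Since all predictive means are bounded,

$$\iint\frac{(\mathsf p_w-\mathsf p_{w'})^2}{\mathsf p_{w'}}\le CW^2.$$

It follows that $H(w')\le n^{O(\eta)}H(w)$. This operation does not increase the number of nonzero weights, and it takes BMA weights to the BMA weights of the reduced library. We may therefore assume that no model is poor.

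*Step 3: the cost of a crossing.* Put $h'=b_jn^{-\eta/2}$. For each pair in (G2), one of the two points has $|\hat f_j-f_0|\ge1$. On the ball of radius $h'/2$ about that point, (D1) shows that $\hat f_j-f_0$ is a polynomial of bounded degree, up to $o(1)$.

By compactness, a polynomial of bounded degree that is at least $1/2$ in absolute value at the center of a ball exceeds $c$ in absolute value on half of the ball. Clipping preserves this lower bound. Summing over the pairs gives

$$\mu(|\Delta_j|\ge c)\ge c(h')^q\ge n^{-O(\eta)}b_j^q.\tag{12}$$

Now define

$$b_*=\min\{n^{-1/(2q+d)},(K/n)^{1/m}\},\qquad R=\frac1{nb_*^d},\qquad\bar b=n^{-\eta}b_*.$$

Then $R$ is the larger of the two terms in (a), and $R\le b_*^{2q}+b_*^q/K$. Also $R\ge n^{-2/3}$, because $q\le d$.

Suppose that at least half of the weight is on models with $b_j>\bar b$. By (2) and (12),

$$H(w)\ge c\sum_jw_j\|\Delta_j\|^2\ge n^{-O(\eta)}b_*^q,\qquad H^2(w)\ge c\sum_jw_j^2\int\Delta_j^4\,d\mu\ge n^{-O(\eta)}\frac{b_*^q}K.$$

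This proves (a) in that case.

*Step 4: the cost of noise.* Suppose instead that at least half of the weight is on models with $b_j\le\bar b$. Group the cells into $M\asymp\bar b^{-d}$ blocks $\mathsf B$ of diameter $O(\bar b)$. Thus $M/n\asymp n^{d\eta}R$. Let $\mathsf B(x)$ be the block containing $x$, and define

$$\zeta(x)=\frac Mn\sum_{x_i\in\mathsf B(x)}\xi_i,\qquad a_j(x)=\sum_{x_i\in\mathsf B(x)}\ell_{j,i}(x),\qquad F_j=\int\zeta\Delta_j\,d\mu.$$

By (D4), $\|a_j\|\le C$. Gaussian integration by parts gives

$$\mathbb EF_j=\frac Mn\int a_j(x)\Pr(|\hat f_j(x)|<2)\,d\mu(x).$$

Clipping at $x$ forces $|\Delta_j(x)|\ge1$. Replacing the probability by one therefore changes the integral by at most $Ce_j=o(1)$. Let $\mathbf 1_{\mathsf B}\in\mathbb R^n$ indicate the sample points in $\mathsf B$. By (D1) and (D3),

$$\mathbb EF_j=\frac Mn\Big\{\frac1n\sum_{\mathsf B}\mathbf 1_{\mathsf B}^TS_j\mathbf 1_{\mathsf B}+o(1)\Big\},\tag{13}$$

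uniformly in $j$.

The sum in (13) is always nonnegative. We show that it is at least $cn$ when $b=b_j\le\bar b$. Write $P=P_j$. For every $g$, the variational characterization of the posterior mean and $\psi_j\ge1$ give

$$\mathbf 1_{\mathsf B}^TS_j\mathbf 1_{\mathsf B}\ge2\sum_{x_i\in\mathsf B}g(Px_i)-\sum_ig(Px_i)^2-\|g\|_b^2.$$

Use the functions

$$g_{\mathsf B}=\frac\lambda{nb^d}\sum_{x_i\in\mathsf B\cap U}k_b(\cdot,Px_i).$$

By (G1) and (D2), $\sum_{\mathsf B}g_{\mathsf B}\le C\lambda$ everywhere. The two negative terms, summed over blocks, are therefore at most $C\lambda^2n$ in absolute value.

Next split the blocks into a total of $O(b^{-d})$ pieces of diameter at most $b$. The cap $U$ contains at least $cn$ sample points. By Cauchy–Schwarz, at least $cn^2b^d$ ordered pairs of them share a piece. The positive terms thus sum to at least $c\lambda n$. A small constant $\lambda$ proves the assertion, and so

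$$\sum_jw_j\mathbb EF_j\ge cM/n.$$

It remains to control fluctuations. The maps $\boldsymbol\xi\mapsto\zeta$ and $\boldsymbol\xi\mapsto\Delta_j$ are $C/\sqrt n$-Lipschitz into $L^2(\mu)$, and $\mathbb E\|\zeta\|^2\le CM/n$. Hence

$$|\nabla F_j|\le C(\|\zeta\|+\|\Delta_j\|)/\sqrt n.$$

Apply the Gaussian inequality $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\||\nabla F|\|_{L^r}$ (Pisier, 1986) with $r=\log n$. With probability tending to one, $\|\zeta\|\le C\sqrt{M/n}$ and, for all $j$,

$$|F_j-\mathbb EF_j|\le C\sqrt{\log n/n}\,\big(\sqrt{M/n}+e_j\big).$$

Assume that $H^2(w)\le R$. Then (2) and (11) give $\sum w_je_j\le CR^{1/4}$. Since $R\ge n^{-2/3}$, the weighted fluctuations are $o(M/n)$. Consequently,

$$c\frac Mn\le\sum_jw_jF_j\le\|\zeta\|\,\Big\|\sum_jw_j\Delta_j\Big\|\le C\sqrt{M/n}\,H(w).$$

This gives $H^2(w)\ge cn^{d\eta}R$, a contradiction. None of the events used depends on $w$. Since $\eta$ is arbitrary, (a) follows.

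*Step 5: model averaging.* Let $w=w(\mathbf y)$ be the BMA weights, and put $\mathbf m=\sum_jw_jS_j\mathbf y$. Let $\mathbf f_0$ be the vector of true regression values. We apply Stein's identity to the mixture, as in Leung and Barron (2006).

Differentiation gives $\nabla w_j=w_j(S_j\mathbf y-\mathbf m)$. Therefore

$$\operatorname{div}\mathbf m=\sum_jw_j\operatorname{tr}S_j+\sum_jw_j|S_j\mathbf y-\mathbf m|^2.$$

Since $\mathbb E\operatorname{div}\mathbf m=\mathbb E\,\boldsymbol\xi^T(\mathbf m-\mathbf f_0)$, we obtain

$$\begin{aligned}\mathbb E\sum_jw_j|S_j\mathbf y-\mathbf m|^2&=\mathbb E\sum_jw_j\big\{\boldsymbol\xi^TS_j\boldsymbol\xi-\operatorname{tr}S_j+\boldsymbol\xi^T(S_j-I)\mathbf f_0\big\}\\&\le C\log n\,\max_j\big\{\|S_j\|_F+|(I-S_j)\mathbf f_0|\big\}.\end{aligned}\tag{14}$$

The last step bounds the maximum of polynomially many centered subexponential variables.

By (D4),

$$\|S_j\|_F^2\le\operatorname{tr}S_j=\sum_iv_j(x_i)\le Cn^{1-\eta/2}.$$

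For the other term, let $\beta_j=\ell_j^T\mathbf f_0-f_0$ be the bias function. By (D4), $\|\beta_j\|\le C$. Symmetry of the noise gives $\|\min(|\beta_j|,1)\|^2\le2e_j^2$. Since $|\beta_j|\le\min(|\beta_j|,1)(1+|\beta_j|)$, it follows that $\int|\beta_j|\,d\mu\le Ce_j$. Using $f_0\in\mathcal V$, (D1) and (D3),

$$|(I-S_j)\mathbf f_0|^2\le\mathbf f_0^T(I-S_j)\mathbf f_0\le\sum_i|\beta_j(x_i)|\le Cne_j+1\le Cn^{1-\eta/2}.$$

Thus (14) is at most $Cn^{1/2-\eta/4}\log n$. By (D1), (D3) and Markov's inequality, with probability tending to one,

$$\sum_{j,l}w_jw_l\|\bar f_j-\bar f_l\|^2\le n^{-1/2-\eta/5}.$$

By convexity of squared Hellinger distance, some single $\mathsf p_j$ is within squared distance $n^{-1/2-\eta/5}$ of $\mathsf p_w$.

Now apply (a) with $K=1$ and $\varepsilon=\eta/10$. Every single $\mathsf p_j$ has squared error at least $n^{-q/m-\eta/10}$. Since $q/m\le1/2$, the triangle inequality gives $H^2(w)\ge cn^{-q/m-\eta/10}$. Together with Step 2, this proves (b). ∎

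### Proof of Theorem 2.7

Use the notation of the proof of Theorem 2.4, with $b=n^{-1/(2s+d)}$. Call a sketch *successful at $x$* if $\mathcal B$ does not occur and $n_\rho=0$ for all $\rho\ge n^\eta\delta$.

By Lemma 2.1 and (6), a sketch fails with probability at most $Cn^{-\eta}$ when $\eta$ is small. For a successful sketch, (D2) gives $Z\le n^{O(\eta)}b^s$. Then (9) yields

$$|\Delta(x)|\le|\ell^T\boldsymbol\xi|+n^{O(\eta)}b^s.$$

For fixed $K\ge2/\eta$, the probability that at least half of the sketches fail is $O(1/n)$. Otherwise, the error of the median is at most the largest error of a successful sketch. Take second moments and integrate over $x$. ∎
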